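# The Partial Augmented Lagrangian Method for Monotone Affine Complementarity Constraints: A Sharp Threshold at Nine Pairs

Claude

*Autonomous unpublished manuscript*

**Abstract.** The partial augmented Lagrangian method of Huang, Yang and Teo attaches a multiplier and a quadratic penalty to each of the $p$ products in a mathematical program with complementarity constraints. We ask whether the method can be trusted with a local subproblem solver when the constraints are monotone. By this we mean that the complementarity system is affine and monotone in the lower-level variable, that the other constraints are convex in that variable, and that every admissible upper-level variable extends, in a locally bounded way, to a feasible point. The answer depends on $p$. If $p\le 8$ and the iterates and tolerances are bounded, every limit point is feasible, without any constraint qualification or multiplier safeguard. If, in addition, there is no upper-level variable, the objective is convex and the tolerances tend to zero, every limit point is a global minimizer. For each $p\ge 9$ there is a convex instance on which the warm-started method stays at an infeasible strict local minimizer of all its subproblems. For $p\ge 10$ the method fails on an open set of instances. Adding the sum of the products as a redundant constraint with relative weight $\omega\ge0$ gives the guarantees exactly when $\omega>(p-9)/(8p)$.

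**Key words:** global convergence, infeasible stationary points, mathematical programs with complementarity constraints, monotone linear complementarity problem, partial augmented Lagrangian method

## 1. Introduction

We study the mathematical program with complementarity constraints (MPCC)

$$\begin{array}{ll}\min\limits_{z\in R^n}& f(z)\\ \text{s.t.}& G_i(z)\ge 0,\quad H_i(z)\ge 0,\quad c_i(z):=G_i(z)H_i(z)=0,\quad i=1,\dots,p,\\ & g_j(z)\le 0,\ \ j\in J_1,\qquad g_j(z)=0,\ \ j\in J_2,\end{array}$$

with finitely many, continuously differentiable functions. We call the $g_j$ side constraints.

Two related methods move only the equations $c_i(z)=0$ into the objective. The partial penalty method of Hu and Ralph [9] adds $\rho\sum_i c_i$. The partial augmented Lagrangian method of Huang, Yang and Teo [10] adds $\sum_i y_ic_i+\frac r2\sum_i c_i^2$. In Test II of [10] the second method did worse than the first, which its authors left unexplained. Most of its failures there occurred on monotone problems with forty or more complementarity pairs. This suggests a question: does monotonicity protect the partial augmented Lagrangian method, and can the number of pairs matter?

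The existing theory of augmented Lagrangian methods does not decide this. The analysis in [10] assumes bounded multipliers and an upper bound on the augmented Lagrangian values, and these assumptions force limit points to be feasible. Later work on MPCC [2, 5, 11] establishes stationarity properties of the limit points that are feasible. For general nonconvex constraints and local solvers, limit points are only guaranteed to be stationary for the squared constraint violation, and a multiplier safeguard is used to obtain this; see [4] for a recent account. The convex theory [14] does not apply, since the individual products are not convex.

Infeasible stationary points have been excluded in several settings. Cottle, Pang and Venkateswaran [7] did so for $\sum_i c_i$ and row sufficient linear complementarity problems. Andreani et al. [1] gave sufficient conditions for a merit function containing $\sum_i c_i^2$. Anitescu [3] treated an elastic mode method for mixed P variational inequalities. None of these results restricts the dimension. Moreover, the componentwise and aggregated ways of writing complementarity are commonly regarded as interchangeable (see, e.g. [13]).

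We show that the componentwise method has a critical dimension on the monotone problems of Definition 1.1 below. For $p\le 8$, its bounded runs have only feasible limit points (Theorem 3.1). In the convex case, with vanishing tolerances, these are global minimizers (Theorem 3.2). Both conclusions fail for every $p\ge 9$ (Theorem 4.1), and for $p\ge10$ the failure survives perturbation of the data (Theorem 4.2). We also determine the critical dimension for symmetric positive definite matrices of a given condition number, and the exact weight at which a redundant aggregated constraint repairs the method.

The number nine comes from the well-known inequality $\|c\|_1\|c\|_\infty\le\frac{1+\sqrt p}{2}\|c\|^2$, whose constant reaches $2$ at $p=9$. The main difficulty is to control the unsafeguarded multipliers all the way up to this dimension. We do so with the Lyapunov function of Lemma 3.2.

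Let $X$ be the set defined by all constraints of MPCC except $c(z)=0$, and let $Z_0=\{z\in X: c(z)=0\}$. We assume $Z_0\neq\emptyset$. Note that $c\ge0$ on $X$. We write $z=(x,v)\in R^{n_1}\times R^{n_2}$, where $x$ is the upper-level variable and $n_1=0$ is allowed. The vector of ones is $e$, the Euclidean norm is $\|\cdot\|$, and $t^\pm=\max\{\pm t,0\}$.

DEFINITION 1.1. Let $0<\theta\le1$. MPCC is *$\theta$-monotone* if the following hold.

(M1) For each $x$, the functions $G(x,\cdot)$, $H(x,\cdot)$ and $g_j(x,\cdot)$, $j\in J_2$, are affine, and the functions $g_j(x,\cdot)$, $j\in J_1$, are convex.

(M2) For all $z=(x,v)$ and $z'=(x,v')$, the numbers $\delta_i=(G_i(z)-G_i(z'))(H_i(z)-H_i(z'))$ satisfy
$$\sum_{i}\delta_i^-\le\theta\sum_i\delta_i^+ .$$

(M3) There is a map $\pi:X\to Z_0$, bounded on bounded sets, that leaves $x$ unchanged.

A $1$-monotone MPCC is called *monotone*. A $\theta$-monotone MPCC is called *convex* if $n_1=0$ and $f$ is convex.

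For $G=v$ and $H=M(x)v+q(x)$, condition (M2) with $\theta=1$ says that $M(x)$ is positive semidefinite, not necessarily symmetric. The same inequality with $\theta\ge1$ defines the $P_*$-matrices of Kojima et al. [12]. If $n_1=0$, then (M3) only says that $Z_0\ne\emptyset$.

DEFINITION 1.2. Let $\varepsilon\ge0$. A point $z\in X$ is *$\varepsilon$-stationary* for a function $\phi$ on $X$ if $\nabla\phi(z)^Td\ge-\varepsilon\|d\|$ for all $d$ in the contingent cone $T_X(z)$. For $\varepsilon=0$ we call it *stationary*.

Local minimizers and Karush–Kuhn–Tucker (KKT) points are stationary.

## 2. The Partial Augmented Lagrangian Method for Monotone MPCC

Fix $\omega\ge0$ and put $B=I+\omega ee^T$. The subproblem $(P(y,r))$ is

$$\min_{z\in X}\ L(z,y,r)=f(z)+y^TBc(z)+\frac r2\,c(z)^TBc(z).$$

For $\omega=0$ this is the subproblem of [10]. For $\omega>0$ it also contains the redundant constraint $e^Tc(z)=0$, with multiplier $\omega e^Ty$ and penalty parameter $\omega r$. We use the update rule of [10] and the initial multiplier chosen in its experiments.

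ALGORITHM.

Step 1. Choose $\beta>1$, $0<\gamma<1$, $r_0>0$ and $z_{-1}\in R^n$. Put $y^0=0$ and $k=0$.

Step 2. Find an $\varepsilon_k$-stationary point $z_k$ of $(P(y^k,r_k))$. Put $c^k=c(z_k)$ and $\lambda^k=y^k+r_kc^k$.

Step 3. If $\|c(z_k)\|_1\le\gamma\|c(z_{k-1})\|_1$, call iteration $k$ *successful* and put $(y^{k+1},r_{k+1})=(\lambda^k,r_k)$. Otherwise put $(y^{k+1},r_{k+1})=(y^k,\beta r_k)$. Increase $k$ by one and return to Step 2.

A *run* is any infinite sequence generated in this way. It is *bounded* if $\{z_k\}$ and $\{\varepsilon_k\}$ are bounded. In every run, $0\le y^k\le\lambda^k$.

Monotonicity enters the analysis through the following inequality.

PROPOSITION 2.1. *Let MPCC be $\theta$-monotone, and let $z\in X$ and $z^*\in Z_0$ have the same $x$-component. Then $z^*-z\in T_X(z)$, and for every $\eta\in R^p_+$,*

$$\sum_i\eta_i\nabla c_i(z)^T(z-z^*)\ \ge\ \sum_i c_i(z)\min\{\eta_i,\ 2\eta_i-\theta\|\eta\|_\infty\}.\tag{1}$$

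*Proof.* By (M1), the segment from $z$ to $z^*$ lies in $X$, which gives the first assertion. Put
$$m_i=G_i(z)H_i(z^*)+H_i(z)G_i(z^*)\ge0,$$
and let $\delta_i$ be as in (M2) with $z'=z^*$. Since $c_i(z^*)=0$, we have $\delta_i=c_i(z)-m_i$, so $\delta_i^+\le c_i(z)$. Since $G$ and $H$ are affine in $v$,

$$\nabla c_i(z)^T(z-z^*)=2c_i(z)-m_i=c_i(z)+\delta_i.\tag{2}$$

By (M2),
$$\sum_i\eta_i\delta_i\ge\sum_i\eta_i\delta_i^+-\|\eta\|_\infty\sum_i\delta_i^-\ge\sum_i(\eta_i-\theta\|\eta\|_\infty)\delta_i^+\ge\sum_i c_i(z)\min\{0,\eta_i-\theta\|\eta\|_\infty\}.$$
Adding $\sum_i\eta_ic_i(z)$ gives (1). □

*Remark 2.1.* For the partial penalty method, take $\eta=\rho e$ in (1). Every stationary point $z$ of $f+\rho e^Tc$ on $X$ then satisfies
$$\rho\|c(z)\|_1\le\nabla f(z)^T(z^*-z).$$
So bounded sequences of such points have feasible limit points as $\rho\to\infty$, in every dimension. In the convex case the right-hand side is at most $f(z^*)-f(z)$, so these limit points are global minimizers.

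Values $\theta<1$ arise from symmetric matrices.

PROPOSITION 2.2. *Let $G=v$ and $H=M(x)v+q(x)$, where each $M(x)$ is symmetric positive definite with condition number at most $\kappa$, and $\kappa>1$. Then (M2) holds with*
$$\theta=\theta(\kappa):=\Big(\frac{\sqrt\kappa-1}{\sqrt\kappa+1}\Big)^2.$$

*Proof.* Put $M=M(x)$ and $d=v-v'$, so that $\delta_i=d_i(Md)_i$. Write $d=d'+d''$, where $d'$ is supported on $\{i:\delta_i<0\}$ and $d''$ on the remaining indices. Let $\|d\|_M^2=d^TMd$. Wielandt's inequality [8, Section 7.4] states that orthogonal vectors $d',d''$ satisfy
$$|d'^TMd''|\le\frac{\kappa-1}{\kappa+1}\|d'\|_M\|d''\|_M .$$
Here $\frac{\kappa-1}{\kappa+1}=\frac{2\sqrt\theta}{1+\theta}$. Hence
$$\theta\sum_i\delta_i^+-\sum_i\delta_i^-=\|d'\|_M^2+\theta\|d''\|_M^2+(1+\theta)d'^TMd''\ge\big(\|d'\|_M-\sqrt\theta\,\|d''\|_M\big)^2\ge0.\qquad\square$$

## 3. Convergence Results

Throughout this section, MPCC is $\theta$-monotone and one of the following conditions holds:

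$$\text{(C1)}\quad \omega>\frac{p-9}{8p};\qquad\qquad\text{(C2)}\quad\omega=0\ \text{ and }\ (p-1)\theta^2<8 .$$

For the original method, $\omega=0$, condition (C1) reads $p\le8$. For $\omega=1/8$ it holds for every $p$. Let $U=\{u\in R^p_+:\|u\|_\infty=1\}$.

LEMMA 3.1. *There are a convex, continuously differentiable function $\Phi:R^p\to R$ and a number $\sigma>0$, depending only on $p,\omega,\theta$, such that for all $u\in U$ and all $z,z^*$ as in Proposition 2.1,*

$$\nabla\Phi(u)^Tu\ge\sigma,\qquad\sum_i(Bu)_i\nabla c_i(z)^T(z-z^*)\ge\nabla\Phi(u)^Tc(z).\tag{3}$$

*Proof.* Suppose that (C1) holds, and let
$$\Phi(u)=\|u\|^2-e^Tu+\frac\omega2(e^Tu)^2 .$$
Fix $u\in U$ and put $s=e^Tu\ge1$ and $\eta=Bu$. Then $2\eta_i-\|\eta\|_\infty=2u_i-1+\omega s=\partial_i\Phi(u)$. Since MPCC is in particular $1$-monotone, (1) gives the second inequality in (3).

One entry of $u$ equals $1$. For $p\ge2$, the Cauchy–Schwarz inequality applied to the other entries yields
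$$2\|u\|^2-s\ \ge\ 2+\frac{2(s-1)^2}{p-1}-s\ =\ \frac{9-p}{8p}s^2+\frac{2p}{p-1}\Big(1-\frac{p+3}{4p}s\Big)^2 .$$
Thus $2\|u\|^2-s\ge\frac{9-p}{8p}s^2$, which also holds for $p=1$. Therefore
$$\nabla\Phi(u)^Tu=2\|u\|^2-s+\omega s^2\ge\sigma:=\omega-\frac{p-9}{8p}.$$

Suppose now that (C2) holds, and let $\Phi(u)=\frac12\sum_i\big(u_i^2+[(\theta-u_i)^+]^2\big)$. Then $\partial_i\Phi(u)=\min\{u_i,2u_i-\theta\}$, so the second inequality in (3) is (1). The product $u_i\partial_i\Phi(u)$ is always at least $-\theta^2/8$, and it equals $1$ when $u_i=1$. Hence we can take $\sigma=1-(p-1)\theta^2/8$. □

Some entries of $\nabla\Phi(u)$ may be negative, so large multipliers do not by themselves force $c(z)$ to be small. We must also use the fact that $r\,c(z)$ is the increment of the multiplier. Define $W(0)=0$ and

$$W(y)=\|y\|_\infty\exp\Big(\frac1\sigma\,\Phi\Big(\frac y{\|y\|_\infty}\Big)\Big),\qquad y\ne0 .$$

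LEMMA 3.2. *There is $A>0$, depending only on $p,\omega,\theta$, with the following properties.*

(i) *$\|y\|_1\le AW(y)$ and $|W(y)-W(y')|\le A\|y-y'\|_1$ for all $y,y'$.*

(ii) *Let $y\ge0$ and $r>0$, let $z$ be $\varepsilon$-stationary for $(P(y,r))$, and let $z^*\in Z_0$ have the same $x$-component as $z$. Put*
$$\lambda=y+rc(z),\qquad E=\nabla f(z)^T(z^*-z)+\varepsilon\|z^*-z\| .$$
*Then*
$$E\ge-(1+\omega)\|\lambda\|_1\|c(z)\|_1,\tag{4}$$
$$W(\lambda)^2\le W(y)^2+ArE^+.\tag{5}$$

*Proof.* The function $W$ is positively homogeneous of degree one. Away from the origin it is positive and locally Lipschitz. This gives (i).

We have $\nabla_zL=\nabla f+\sum_i(B\lambda)_i\nabla c_i$ and $z^*-z\in T_X(z)$. Hence

$$E\ge\sum_i(B\lambda)_i\nabla c_i(z)^T(z-z^*).\tag{6}$$

By (1), the right-hand side is at least $-\|B\lambda\|_\infty\|c(z)\|_1$. This proves (4).

For (5) we may assume $\lambda\neq0$. Write $\lambda=\mu u$ and $y=\mu'u'$ with $u,u'\in U$, $\mu=\|\lambda\|_\infty$ and $\mu'=\|y\|_\infty$. Since $0\le y\le\lambda$, we have $\mu'\le\mu$. We use in turn (6), (3), the convexity of $\Phi$, and $1+t\le\exp t$:

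$$\begin{aligned}\frac{rE^+}{\mu}&\ge\nabla\Phi(u)^T(\mu u-\mu'u')\\&=(\mu-\mu')\nabla\Phi(u)^Tu+\mu'\nabla\Phi(u)^T(u-u')\\&\ge\sigma(\mu-\mu')+\mu'\big(\Phi(u)-\Phi(u')\big)\\&\ge\sigma\Big[\mu-\mu'\exp\Big(\frac{\Phi(u')-\Phi(u)}\sigma\Big)\Big].\end{aligned}$$

Multiplying by $\sigma^{-1}\mu\exp(2\Phi(u)/\sigma)$ gives
$$W(\lambda)\big(W(\lambda)-W(y)\big)\le\sigma^{-1}\exp(2\Phi(u)/\sigma)\,rE^+ .$$
The left-hand side is at least $\frac12(W(\lambda)^2-W(y)^2)$, and $\Phi$ is bounded on $U$. So (5) holds after enlarging $A$. □

Arbitrarily many multiplier updates may take place at one value of $r$, so it is not enough to sum (5). The next lemma combines it with the test in Step 3.

LEMMA 3.3. *Consider a run. For each $k$, let $z_k^*\in Z_0$ have the same $x$-component as $z_k$, and put*
$$E_k=\nabla f(z_k)^T(z_k^*-z_k)+\varepsilon_k\|z_k^*-z_k\|,\qquad\chi_k=\|\lambda^k\|_1\|c^k\|_1 .$$
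*If $\sup_kE_k<\infty$, then*
$$\sup_k\chi_k\le C\sup_kE_k^+,\qquad\limsup_{k\to\infty}\chi_k\le C\limsup_{k\to\infty}E_k^+,\tag{7}$$
*where $C$ depends only on $p,\omega,\theta,\beta,\gamma$.*

*Proof.* Let stage $j$ consist of the iterations with $r_k=\rho_j:=r_0\beta^j$, and let $k_j$ be the first of them. All iterations of a stage are successful, except the last one when the stage is finite. Put
$$s_j=\frac{W(y^{k_j})}{\sqrt{\rho_j}},\qquad t_j=\Big(A\sup_{k\ge k_j}E_k^+\Big)^{1/2}.$$
By (5), every $k$ in stage $j$ satisfies

$$W(\lambda^k)\le W(y^k)+\sqrt{\rho_j}\,t_j.\tag{8}$$

Let $k=k_j+l$ be a successful iteration of the stage. Then $\|c^k\|_1\le\gamma^l\|c^{k_j}\|_1$. Also $0\le\rho_jc^{k_j}\le\lambda^{k_j}$. Hence Lemma 3.2(i) and (8) give
$$\|y^{k+1}-y^k\|_1=\rho_j\|c^k\|_1\le\gamma^l\|\lambda^{k_j}\|_1\le A\gamma^l\sqrt{\rho_j}\,(s_j+t_j).$$
Together with (8) and the Lipschitz continuity of $W$, this shows that

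$$W(y^{k+1})-W(y^k)\le\sqrt{\rho_j}\,\min\{t_j,\ A^2\gamma^l(s_j+t_j)\}.\tag{9}$$

Choose an integer $N\ge1$ with $\zeta:=1+A^2\gamma^N/(1-\gamma)<\sqrt\beta$. Sum (9), using the first bound for $l<N$ and the second for $l\ge N$, and then apply (8) once more. For every $k$ in stage $j$ we obtain

$$\max\{W(y^k),W(\lambda^k)\}\le\sqrt{\rho_j}\,\big(\zeta s_j+(N+\zeta)t_j\big).\tag{10}$$

In particular, if stage $j+1$ exists, then
$$s_{j+1}\le\beta^{-1/2}\big(\zeta s_j+(N+\zeta)t_j\big).$$
Put $C'=(N+\zeta)/(\sqrt\beta-\zeta)$. Since $s_0=0$ and $\{t_j\}$ is nonincreasing, we get $s_j\le C't_0$ for all $j$. If there are infinitely many stages, we also get $\limsup s_j\le C'\lim t_j$.

From $r_kc^k\le\lambda^k$ and (10), for $k$ in stage $j$,
$$\chi_k\le\frac{\|\lambda^k\|_1^2}{r_k}\le A^2\big(\zeta s_j+(N+\zeta)t_j\big)^2 .$$
This proves the first inequality in (7). It also proves the second when there are infinitely many stages. If there are finitely many, then $c^k\to0$ geometrically and $\{\lambda^k\}$ is bounded, so $\chi_k\to0$. □

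THEOREM 3.1. *Let MPCC be $\theta$-monotone and let (C1) or (C2) hold. In every bounded run, the sequences $\{L(z_k,y^k,r_k)\}$ and $\{r_k\|c(z_k)\|^2\}$ are bounded, and $c(z_k)\to0$. In particular, every limit point of $\{z_k\}$ is feasible for MPCC.*

*Proof.* Take $z_k^*=\pi(z_k)$. By (M3), $\{E_k\}$ is bounded, so $\{\chi_k\}$ is bounded by Lemma 3.3. Now

$$0\le L(z_k,y^k,r_k)-f(z_k)\le(\lambda^k)^TBc^k\le(1+\omega)\chi_k,\qquad r_k\|c^k\|_1^2\le\chi_k.\tag{11}$$

This gives both boundedness assertions, and it gives $c^k\to0$ if $r_k\to\infty$. If $\{r_k\}$ is bounded, all late iterations are successful, and again $c^k\to0$. Finally, $X$ is closed. □

Thus the bound on the augmented Lagrangian values assumed in [10, Theorem 3.1] holds automatically in this setting.

THEOREM 3.2. *Let MPCC be $\theta$-monotone and convex, and let (C1) or (C2) hold.*

(i) *In every bounded run with $\varepsilon_k\to0$, every limit point of $\{z_k\}$ is a global minimizer of MPCC.*

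(ii) *Suppose that $f$ is bounded below on $X$. Put $f^*=\inf_{Z_0}f$ and $\Delta=f^*-\inf_Xf$. With $C$ as in Lemma 3.3, every run with $\varepsilon_k\equiv0$ satisfies*
$$r_k\|c(z_k)\|_1^2\le C\Delta,\qquad f(z_k)\le f^*+(1+\omega)C\Delta\qquad\text{for all }k.\tag{12}$$
*In particular, such a run is bounded if $f$ has bounded level sets on $X$.*

*Proof.* Since $n_1=0$, we may take $z_k^*=z^*$ for any fixed $z^*\in Z_0$. The convexity of $f$ and (4) give

$$-(1+\omega)\chi_k\le E_k\le f(z^*)-f(z_k)+\varepsilon_k\|z^*-z_k\|.\tag{13}$$

(i) Let $\tilde z\in Z_0$ be arbitrary. Let $D$ be a closed ball containing $\tilde z$ and all iterates, and let $z^*$ minimize $f$ on $Z_0\cap D$. By Theorem 3.1, all limit points lie in $Z_0\cap D$, so $\liminf f(z_k)\ge f(z^*)$. By (13), $E_k^+\to0$. Lemma 3.3 then gives $\chi_k\to0$. Using (13) again, we get $\limsup f(z_k)\le f(z^*)\le f(\tilde z)$.

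(ii) By (13) and (7), $\chi_k\le C(f(z^*)-\inf_Xf)$ for every $z^*\in Z_0$. Hence $\chi_k\le C\Delta$. The last inequality in (11), which holds in every run, and (13) now give (12). □

*Remark 3.1.* Estimate (10) bounds both $y^k$ and $\lambda^k$. Hence both theorems remain true if Step 3 also sets $y^{k+1}=\lambda^k$ at unsuccessful iterations.

In Theorem 3.2(i), the proof shows that $\|y^k\|^2/r_k\to0$ whenever $r_k\to\infty$. In [4] this property is enforced by a safeguard, and global optimality is obtained from approximate global minimization of the subproblems. Here neither is needed.

## 4. Counterexamples

We now show that (C1) and (C2) are sharp. The smallest case can be checked by hand.

EXAMPLE 4.1. Let $z=(s,t_1,\dots,t_8)$, with constraints
$$0\le s\perp t_1+\dots+t_8\ge0,\qquad 0\le t_i\perp3-s\ge0\quad(i=1,\dots,8),\qquad 4s+\sum_it_i\ge12 .$$
The point $(3,0,\dots,0)$ is feasible. The system is monotone, and $e^Tc=3\sum_it_i$ is even linear. At $z=e$ we have $c=(8,2,\dots,2)$, the side constraint is active, and the gradient of $\frac12\|c\|^2$ is $12\,(4,1,\dots,1)$. So $e$ is an infeasible stationary point of $\frac12\|c\|^2$ on $X$.

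For the general construction, assume one of the following:

$$\text{(F1)}\quad\theta=1,\ \ 0\le\omega\le\frac{p-9}{8p};\qquad\qquad\text{(F2)}\quad\theta<1,\ \ \omega=0,\ \ (p-1)\theta^2\ge8 .$$

Put $\ell=p-1$, $b=\sqrt{\theta\ell}$ and $h=e/\sqrt\ell\in R^\ell$. In cases (F1) and (F2), respectively, let

$$M=\begin{pmatrix}0&h^T\\-h&0\end{pmatrix},\qquad M=\frac1{1-\theta}\begin{pmatrix}1+\theta&2\sqrt\theta\,h^T\\2\sqrt\theta\,h&(1+\theta)I\end{pmatrix}.$$

The first matrix is skew-symmetric. The second is symmetric with extreme eigenvalues $(1\pm\sqrt\theta)^2/(1-\theta)$, so its condition number $\kappa$ satisfies $\theta(\kappa)=\theta$. On $R^p$ define
$$z^*=(b,0),\qquad G(z)=z,\qquad H(z)=M(z-z^*),\qquad\Psi(z)=\tfrac12c(z)^TBc(z).$$
Condition (M2) holds in both cases, in the second by Proposition 2.2.

Let $d=(-b,e)$. In both cases $Md=(b,e)$, so
$$G(z^*+\tau d)=(b(1-\tau),\tau e),\qquad H(z^*+\tau d)=(b\tau,\tau e).$$
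Put $\varphi(\tau)=\Psi(z^*+\tau d)$ and $\nu=\theta^2\ell$. Since $\theta=1$ or $\omega=0$,

$$\varphi'(\tau)=\ell\tau\big[\nu(1-\tau)(1-2\tau)+2\tau^2+\omega\ell\big].\tag{14}$$

The quadratic in brackets has discriminant $\nu(\nu-8)-8(\nu+1)\omega\ell$, which is nonnegative under (F1) or (F2). The quadratic is positive outside $(1/2,1)$, so its roots lie in that interval. Let $\hat\tau$ be the larger root, and put
$$\hat z=z^*+\hat\tau d,\qquad\hat c=c(\hat z),\qquad a=\nabla\Psi(\hat z).$$
All entries of $G(\hat z)$ and $H(\hat z)$ are positive.

LEMMA 4.1. *We have $a\ne0$ and $a^Td=0$, and $\nabla^2\Psi(\hat z)$ is positive semidefinite on $a^\perp$. It is positive definite on $a^\perp$ if (F2) holds with $(p-1)\theta^2>8$.*

*Proof.* Let $\eta=B\hat c>0$ and $\xi_i=\eta_i\hat z_i$. Then $a_i=\eta_iH_i(\hat z)+(M^T\xi)_i$. Hence
$$\xi^Ta=\sum_i\eta_i^2\hat c_i+\xi^TM\xi>0,$$
and $a\ne0$. Also $a^Td=\varphi'(\hat\tau)=0$.

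Permutations of the last $\ell$ coordinates preserve $\Psi$ and fix $\hat z$ and $d$. So they fix $a$ and $\nabla^2\Psi(\hat z)d$. Both vectors are therefore orthogonal to
$$S=\{w\in R^p:w_1=0,\ e^Tw=0\}.$$
It follows that $a^\perp=Rd\oplus S$, and that the Hessian has no cross terms between these two subspaces.

On the first subspace, $d^T\nabla^2\Psi(\hat z)d=\varphi''(\hat\tau)\ge0$, with strict inequality if the discriminant is positive. For $w\in S$, let $J$ be the Jacobian of $c$ at $\hat z$. Since $\eta_2=\dots=\eta_p$,
$$w^T\nabla^2\Psi(\hat z)w=(Jw)^TB(Jw)+2\eta_2\,w^TMw\ge0 .$$
This is strict for $w\ne0$ if $M$ is positive definite. □

Call a local minimizer *nondegenerate* if the active constraint gradients are linearly independent, their multipliers are positive, and the second-order sufficient condition holds. Such a minimizer is strict. Consider the problem

$$\min\ \frac K2\|z-\hat z\|^2\quad\text{s.t.}\quad0\le z\perp M(z-z^*)\ge0,\qquad a^T(z-\hat z)\ge0 .\tag{15}$$

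The point $z^*$ is feasible, so (15) is a convex $\theta$-monotone MPCC.

THEOREM 4.1. *Assume (F1) or (F2), and fix $r_0>0$. For all sufficiently large $K$, problem (15) has the following properties.*

(i) *The infeasible point $\hat z$ is the only stationary point of the first subproblem $(P(0,r_0))$.*

(ii) *For all $\beta$, $\gamma$ and $z_{-1}$, the constant sequence $z_k=\hat z$ is a run, and $\hat z$ is a nondegenerate local minimizer of every subproblem of this run.*

Thus an exact local solver, warm-started as in [10], fails from every starting point.

*Proof.* Let $\alpha\in\{0,r_0\}$ and $r\ge r_0$. At $\hat z$, the function $L(\cdot,\alpha\hat c,r)$ has gradient $(\alpha+r)a$ and Hessian
$$KI+\alpha\sum_i(B\hat c)_i\nabla^2c_i+r\nabla^2\Psi(\hat z).$$
Only the side constraint is active there. By Lemma 4.1, the Hessian is positive definite on $a^\perp$ once $K$ exceeds a bound independent of $r$. So $\hat z$ is a nondegenerate local minimizer.

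If $z_k\equiv\hat z$, then $y^1\in\{0,r_0\hat c\}$, and every iteration $k\ge1$ is unsuccessful. Hence $y^k=y^1$ for $k\ge1$, which proves (ii).

For (i), let $z$ be stationary for $(P(0,r_0))$. Testing with $z^*-z$ and using (2), we get
$$K(z-\hat z)^T(z-z^*)\le r_0\,c(z)^TB\big(m-2c(z)\big)\le\frac{r_0}8m^TBm\le C_1(1+\|z\|^2).$$
Here $C_1$ is independent of $K$, because $m$ is an affine function of $z$. So for all large $K$, the stationary points lie in one ball independent of $K$. For large $K$ the objective is strictly convex on this ball. Since $X$ is convex, there is at most one stationary point. □

Combining Theorems 3.1 and 4.1 with Proposition 2.2 answers the question of Section 1.

COROLLARY 4.1. *Call the Algorithm reliable on a class of problems if every bounded run, on every problem of the class, has only feasible limit points. The following hold for all $\beta,\gamma,r_0$.*

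(i) *On monotone problems with $p$ pairs, the Algorithm is reliable if and only if $\omega>(p-9)/(8p)$. In particular, the original method is reliable if and only if $p\le8$, and $1/8$ is the least weight that is reliable for all $p$.*

(ii) *On monotone problems with $p$ pairs of the form in Proposition 2.2, the original method is reliable if and only if*
$$p<1+8\Big(\frac{\sqrt\kappa+1}{\sqrt\kappa-1}\Big)^4 .$$

For $\kappa=200$, the value used in [10], the last condition reads $p\le15$.

These thresholds do not mark a loss of convexity. For $\theta=1$, formula (14) is valid for all $p\ge2$ and $\omega\ge0$, and gives $\varphi''(1/2)=\frac\ell2\big(3-(1-2\omega)\ell\big)$. So $\Psi$ is already nonconvex on $\{G\ge0,H\ge0\}$ for $p\ge5$ when $\omega=0$, and for $p\ge6$ when $\omega=1/8$.

From ten pairs on, the failure does not depend on any special choice of data.

THEOREM 4.2. *Let $p\ge10$ and $\omega=0$, and fix $\beta,\gamma,r_0$. Consider problems in $R^p$ with a strongly convex quadratic objective, constraints $0\le z\perp Mz+q\ge0$ with $M$ positive definite, and one linear inequality that holds strictly at the unique solution of this complementarity problem. There are a nonempty open set of such data and a closed ball $V$ such that, for each of these problems and each $z_{-1}$:*

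(i) *$V$ contains no feasible point;*

(ii) *the first subproblem has exactly one stationary point;*

(iii) *there is a run in $V$ in which each $z_k$ is a nondegenerate local minimizer of its subproblem and, for $k\ge1$, is the stationary point nearest to $z_{k-1}$.*

*Proof.* Choose $\theta<1$ with $(p-1)\theta^2>8$. Replace $\hat\tau$ by a slightly smaller number, and redefine $\hat z$, $\hat c$ and $a$ accordingly. By Lemma 4.1 and continuity, $a\ne0$ and $\nabla^2\Psi(\hat z)$ is still positive definite on $a^\perp$. Moreover,
$$a^T(z^*-\hat z)=-\hat\tau\varphi'(\hat\tau)>0 .$$
The solution of a positive definite linear complementarity problem is unique and depends continuously on the data [6]. So this strict inequality persists under small perturbations.

The proof of Theorem 4.1 applies to the modified problem (15). The constants in its uniqueness argument can be chosen uniformly for nearby data. Fix a large $K$, so that the first subproblem of every nearby problem has at most one stationary point.

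Put $t=1/r$, so that $L/r=t(f+y^Tc)+\Psi$. For every $(t,y)$ in the compact set
$$\Pi=[0,1/r_0]\times\{0,r_0\hat c\},$$
the point $\hat z$ is a nondegenerate local minimizer of this function on $X$. Apply the implicit function theorem to the KKT system at each point of $\Pi$, and take a finite cover. For every sufficiently small $R_0>0$ this gives the following property of the closed ball $V$ with centre $\hat z$ and radius $R_0$. If the data are close enough to those of (15) and $(t,y)$ is close enough to $\Pi$, then $V$ contains exactly one stationary point. This point is a nondegenerate local minimizer and lies within $R_0/4$ of $\hat z$. It tends to $\hat z$ as the perturbation and the distance to $\Pi$ tend to zero. In particular, (ii) holds.

Choose $R_0$ so small that

$$\min_V\|c\|_1>\gamma\max_V\|c\|_1 .\tag{16}$$

This inequality persists for nearby data and implies (i).

Let each $z_k$ be the stationary point in $V$. For small perturbations, $y^1\in\{0,r_0c(z_0)\}$ is as close to $\{0,r_0\hat c\}$ as required. By (16), all iterations $k\ge1$ are unsuccessful, so $y^k=y^1$ and the construction continues indefinitely. Finally, $\|z_k-z_{k-1}\|\le R_0/2$ for $k\ge1$, whereas all other stationary points are farther than $3R_0/4$ from $z_{k-1}$. □

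Without side constraints, the same mechanism can delay the method for arbitrarily long.

PROPOSITION 4.1. *Let $p\ge10$ and $\omega=0$, and fix $\beta,\gamma,r_0$. There are a symmetric positive definite linear complementarity problem and a closed ball $V$, not containing its solution, with the following property. For each $N$ there is a convex quadratic $f$ with $\Delta=0$ such that the resulting MPCC, with no side constraints, admits $N$ initial iterations whose iterates are local minimizers of their subproblems and lie in $V$.*

Hence (12) fails for every constant $C$. By Remark 2.1, every stationary point of every partial penalty subproblem solves these same problems.

*Proof.* Use (F2) with strict inequality, with $\hat\tau$ equal to the larger root. Let
$$f(z)=\frac K2\big(a^T(z-z^*)\big)^2 .$$
Then $\Delta=0$ and $f(\hat z)=0$. By Lemma 4.1, there is a closed ball $V$ about $\hat z$, contained in the interior of $X$ and satisfying (16), such that $\hat z$ is the only minimizer of $\Psi$ on $V\cap\{f=0\}$.

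By compactness, the minimizers of $f+r\Psi$ on $V$ tend to $\hat z$ as $K/r\to\infty$. For large $K$ they are therefore interior to $V$ for all $r\le r_0\beta^N$, and so they are local minimizers of $(P(0,r))$. Start at $z_{-1}=\hat z$ and use these points as iterates. By (16), each iteration is unsuccessful, so the multiplier remains zero. □

The repair by $\omega=1/8$ couples the products. Our last result shows that no separable smooth convex augmenting term with zero slope at the origin excludes infeasible stationary points in all dimensions.

PROPOSITION 4.2. *Let $\psi:R\to R$ be convex and continuously differentiable, with $\psi'(t)>0$ for $t>0$. The following are equivalent.*

(i) *For every monotone MPCC, of any size, all stationary points of $\sum_i\psi(c_i(z))$ on $X$ are feasible.*

(ii) *$\psi'(t)\le2\psi'(0)$ for all $t>0$.*

*Proof.* Assume (ii), let $z$ be stationary, and put $\eta_i=\psi'(c_i(z))$. By (1) with $z^*=\pi(z)$,
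$$0\ge\sum_ic_i(z)\big(2\eta_i-\|\eta\|_\infty\big).$$
Every term is nonnegative. If $c(z)\ne0$, the term with the largest $c_i(z)$ is positive. Hence $c(z)=0$.

If (ii) fails, choose $\alpha,\alpha'>0$ with $\psi'(\alpha)>2\psi'(\alpha')$. For $z=(s,t)\in R\times R^\ell$ put
$$s^*=\alpha/\ell+\alpha',\qquad G(z)=z,\qquad H(z)=\big(e^Tt,\ (s^*-s)e\big).$$
Let linear side constraints describe the segment from $\bar z=(\alpha/\ell,e)$ to the feasible point $(s^*,0)$. This problem is monotone, and $c(\bar z)=(\alpha,\alpha',\dots,\alpha')$. By (2), the derivative of $\sum_i\psi(c_i)$ at $\bar z$ along the segment equals
$$\ell\alpha'\big(\psi'(\alpha)-2\psi'(\alpha')\big)-\alpha\psi'(\alpha).$$
This is positive for large $\ell$, so $\bar z$ is an infeasible strict local minimizer. □

These results give a structural reason why the partial augmented Lagrangian method can lose to the partial penalty method on large monotone problems. They are worst-case statements, and we have not determined whether this mechanism caused the particular failures reported in [10].

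## References

1. Andreani, R., Júdice, J.J., Martínez, J.M. and Patrício, J. (2011), On the natural merit function for solving complementarity problems, *Mathematical Programming* 130, 211–223.
2. Andreani, R., Secchin, L.D. and Silva, P.J.S. (2018), Convergence properties of a second order augmented Lagrangian method for mathematical programs with complementarity constraints, *SIAM Journal on Optimization* 28, 2574–2600.
3. Anitescu, M. (2005), Global convergence of an elastic mode approach for a class of mathematical programs with complementarity constraints, *SIAM Journal on Optimization* 16, 120–145.
4. Birgin, E.G., De Marchi, A. and Mehlitz, P. (2026), Elastically safeguarded augmented Lagrangian methods, arXiv:2607.02697.
5. Birgin, E.G. and Martínez, J.M. (2026), Augmented Lagrangian methods with telescopic subproblems for MPCCs and cardinality constraints with general constraints: constraint-preserving swaps and B-stationarity, arXiv:2611.08404.
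6. Cottle, R.W., Pang, J.S. and Stone, R.E. (1992), *The Linear Complementarity Problem*, Academic Press, Boston.
7. Cottle, R.W., Pang, J.S. and Venkateswaran, V. (1989), Sufficient matrices and the linear complementarity problem, *Linear Algebra and its Applications* 114/115, 231–249.
8. Horn, R.A. and Johnson, C.R. (1985), *Matrix Analysis*, Cambridge University Press, Cambridge.
9. Hu, X.M. and Ralph, D. (2004), Convergence of a penalty method for mathematical programming with complementarity constraints, *Journal of Optimization Theory and Applications* 123, 365–390.
10. Huang, X.X., Yang, X.Q. and Teo, K.L. (2006), Partial augmented Lagrangian method and mathematical programs with complementarity constraints, *Journal of Global Optimization* 35, 235–254.
11. Izmailov, A.F., Solodov, M.V. and Uskov, E.I. (2012), Global convergence of augmented Lagrangian methods applied to optimization problems with degenerate constraints, including problems with complementarity constraints, *SIAM Journal on Optimization* 22, 1579–1606.
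12. Kojima, M., Megiddo, N., Noma, T. and Yoshise, A. (1991), *A Unified Approach to Interior Point Algorithms for Linear Complementarity Problems*, Lecture Notes in Computer Science, Vol. 538, Springer, Berlin.
13. Nurkanović, A., Pozharskiy, A. and Diehl, M. (2023), Solving mathematical programs with complementarity constraints arising in nonsmooth optimal control, arXiv:2312.11022.
14. Rockafellar, R.T. (1976), Augmented Lagrangians and applications of the proximal point algorithm in convex programming, *Mathematics of Operations Research* 1, 97–116.
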